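\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OPTLP}{\mathrm{OPT}_{\mathrm{LP}}}
\newcommand{\Istar}{I^{*}}

\title{The unique minimum witness for the $3/2$\\
configuration-linear-program gap with sizes 1 and 2,\\
by Hall's theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In restricted assignment every job has a size and must be placed on one of its
allowed machines, and the aim is to keep the largest load small. When all sizes
are 1 or 2, the optimum is at most $3/2$ times the value of the configuration
linear program; an instance attaining this ratio is a \emph{witness}. Shavit
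(2026) found a witness $\Istar$ with six jobs. He showed by computer enumeration
that, if each job is allowed on at most two machines, no witness has fewer jobs
and no other has six, up to relabeling and unusable machines.

We prove this theorem by hand, in about two pages, assuming only Hall's marriage
theorem. The proof does not need the limit of two machines per job, so $\Istar$
is the unique minimum witness in all of restricted assignment with sizes 1
and~2. For the same class it follows in a few more lines that a witness needs
four machines, and we list the witnesses that have exactly four.
\end{abstract}

\section{Introduction}

Makespan on unrelated machines can be approximated within a factor of 2, and it
is NP-hard to do better than $3/2$; both results are due to Lenstra, Shmoys, and
Tardos \cite{LST90}. Much of the later work concerns restricted assignment and
its \emph{configuration linear program}, whose integrality gap is at least $3/2$
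\cite{JLM16} and at most $11/6$ \cite{JR17}. The lower bound needs only the
sizes 1 and 2, with every job allowed on at most two machines. That subclass is
called \emph{two-weight graph balancing}.

Shavit \cite{Shavit26} determined the smallest instance of the subclass with gap
$3/2$: it has six jobs and is unique. His proof bounds the number of machines
and then tests the remaining instances by computer. Minimality takes $433{,}743$
linear-programming feasibility tests. Uniqueness takes $192{,}847$ on four
machines, followed by an enumeration up to isomorphism on more machines. We know
of no earlier proof that avoids enumeration, and this note supplies one.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{A short proof of minimality and uniqueness.}
Theorem~\ref{thm:main} contains Theorems~4 and~5 of \cite{Shavit26}, and its
proof involves no computation. The main step is an application of Hall's
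theorem to the support of a fractional solution (Lemma~\ref{lem:match}). It
shows that the support, in any witness, contains two disjoint pairs of unit
jobs. Applied once more, it rebuilds the six-job instance around those pairs.
\item \textbf{A larger class.} The theorem holds for sizes in $\{1,2\}$ and
\emph{arbitrary} allowed sets. The enumeration in \cite{Shavit26} does not cover
jobs allowed on three or more machines.
\item \textbf{Three and four machines.} For sizes in $\{1,2\}$ and arbitrary
allowed sets, we show that no witness has three machines or fewer
(Corollary~\ref{cor:three}) and describe those with four
(Theorem~\ref{thm:four}). The graph balancing cases of both statements were
proved by computer in \cite{Shavit26}.
\end{enumerate}

\section{Preliminaries}

An instance has finitely many machines and a finite set $J\neq\emptyset$ of
jobs. Job $j$ has a size $p_j$ and a nonempty set $M(j)$ of allowed machines.
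\textbf{From here on every size is 1 or 2}, and we call a job \emph{unit} or
\emph{heavy} accordingly. For $W\subseteq J$ put $M(W)=\bigcup_{j\in W}M(j)$. A
job is \emph{confined} to a machine set $S$ if $M(j)\subseteq S$, and
\emph{pinned} to machine $i$ if $M(j)=\{i\}$. Graph balancing \cite{EKS14} is
the case $|M(j)|\le2$, in which jobs are drawn as edges between machines.

A schedule places each job on an allowed machine. Its makespan is the largest
total size placed on one machine, and $\OPT$ is the least makespan. At threshold
$T$, a \emph{configuration} of machine $i$ is a possibly empty set of jobs that
are allowed on $i$ and whose sizes sum to at most $T$. The configuration linear
program has a weight $y_{i,C}\ge0$ for each machine $i$ and each of its
configurations $C$. Writing $x_{i,j}=\sum_{C\ni j}y_{i,C}$ for the \emph{share}
of job $j$ on machine $i$, its constraints are
\[
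\sum_C y_{i,C}=1\quad\text{for each machine }i,
\qquad
\sum_i x_{i,j}=1\quad\text{for each job }j.
\]
The least feasible threshold is a positive integer, denoted $\OPTLP$. A
\emph{witness} is an instance with $\OPT/\OPTLP\ge3/2$. We identify instances
that differ only by relabeling or by machines on which no job is allowed.

Every solution satisfies $\sum_jp_jx_{i,j}\le T$ on each machine. This gives the
\emph{weight bound}: if some jobs have total size greater than $T|S|$, then one
of them has a positive share outside the machine set $S$.

The one result we assume is Hall's theorem \cite{Hall35}: in a finite bipartite
graph, one side can be matched into the other if and only if each of its subsets
$W$ has at least $|W|$ neighbours.

\section{The six-job witness}

The instance $\Istar$ has machines $v_1,v_2,v_3,v_4$, four unit jobs $v_1v_2$,
$v_2v_3$, $v_3v_4$, $v_4v_1$, and two heavy jobs $v_1v_3$, $v_2v_4$. Each job is
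allowed on the two machines in its name (Figure~\ref{fig:istar}).

\begin{figure}[h]
\centering
\begin{tikzpicture}[scale=1.1]
  \node[circle,draw,inner sep=2pt] (1) at (-1,0) {$v_1$};
  \node[circle,draw,inner sep=2pt] (2) at (0,1)  {$v_2$};
  \node[circle,draw,inner sep=2pt] (3) at (1,0)  {$v_3$};
  \node[circle,draw,inner sep=2pt] (4) at (0,-1) {$v_4$};
  \draw (1) -- node[above left]  {$a$} (2);
  \draw (2) -- node[above right] {$c$} (3);
  \draw (3) -- node[below right] {$d$} (4);
  \draw (4) -- node[below left]  {$b$} (1);
  \draw[line width=1.8pt] (1) -- (3);
  \draw[line width=1.8pt] (2) -- (4);
\end{tikzpicture}
\caption{The instance $\Istar$. The thick diagonals are the heavy jobs. The
sides are the unit jobs, lettered as in the proof of Lemma~\ref{lem:four}.}
\label{fig:istar}
\end{figure}

\begin{theorem}[Shavit \cite{Shavit26}]\label{thm:istar}
$\Istar$ is a witness, with $\OPTLP=2$ and $\OPT=3$.
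\end{theorem}

\begin{proof}
A heavy job forces $\OPTLP\ge2$. For a solution at threshold 2, let each machine
divide its weight equally between its diagonal and the pair of sides that meet
it. In any schedule the two diagonals go to the two ends of some side, and that
side raises one of them to load at least 3. Sending each side to its clockwise
end gives makespan 3, wherever the diagonals go.
\end{proof}

\subsection{Known results, and what is borrowed}

The instance $\Istar$, the term \emph{witness}, the weight bound, and the graph
balancing cases of Theorem~\ref{thm:main}, Corollary~\ref{cor:three} and
Theorem~\ref{thm:four} all appear in \cite{Shavit26}. So does the word
\emph{arm}, used there for parts that recur in the computed seven-job witnesses.
Seven-job witnesses had been given earlier by Jansen, Land, and Maack
\cite[Table~1]{JLM16} and by Wang and Sitters \cite[Section~4.1]{WS16}.

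Lemma~\ref{lem:round} is also known, and we prove it only to keep the note
self-contained. Its bound is the strict form \cite{VW14} of the rounding theorem
of \cite{LST90}; see also \cite{JLM16} and
\cite[Lemma~7 and Corollary~8]{Shavit26}. Our proof is a two-size version of the
slot rounding of Shmoys and Tardos \cite{ST93}, with two kinds of slots as in
\cite[Appendix~A]{CKL15}. The case of unit jobs is treated by Encz, Mastrolilli,
and Vercesi \cite{EMV26}, who also show that there is no gap on two machines or
for graph balancing on a tree.

Finally, Lemma~\ref{lem:one} begins by placing the heavy job and applying Hall's
condition to the others. This is a standard step; compare
\cite[Theorem~3]{CKL15} and \cite[Section~6]{Shavit26}.

\section{Minimality and uniqueness}

\begin{lemma}[reduction to threshold 2]\label{lem:round}
If the configuration linear program is feasible at an integer $T$, then
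$\OPT\le T+1$, and the unit jobs alone can be scheduled with makespan at most
$T$. Hence every witness has a heavy job, $\OPTLP=2$, and $\OPT=3$.
\end{lemma}

\begin{proof}
Let $B_i$ and $U_i$ be the total shares of the heavy and of the unit jobs on
machine $i$, so that $2B_i+U_i\le T$. Give $i$ a total of $\lceil B_i+U_i\rceil$
slots. All of them accept the unit jobs allowed on $i$, and $\lceil B_i\rceil$
of them also accept the heavy jobs allowed on $i$. For any job set $W$, the
number of slots of $i$ that accept a job of $W$ is at least
$\sum_{j\in W}x_{i,j}$. Summing over $i$ gives Hall's condition, so the jobs can
be matched into the slots. The load of $i$ is then an integer, and is at most
\[
\lceil B_i+U_i\rceil+\lceil B_i\rceil<2B_i+U_i+2\le T+2 .
\]
For the unit jobs alone, the same argument gives load at most
$\lceil U_i\rceil\le T$.

A witness must therefore have a heavy job, which forces $\OPTLP\ge2$. The
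inequalities $\frac32\OPTLP\le\OPT\le\OPTLP+1$ give the rest.
\end{proof}

For the remainder of the section, fix a witness and a solution $y$ at
threshold~2. Machine $v$ \emph{uses} a configuration $C$ if $y_{v,C}>0$. A
configuration with more than one job consists of exactly two unit jobs, and we
call it a \emph{pair}. A \emph{used pair} is a pair that some machine uses.

\begin{lemma}[matching around a configuration]\label{lem:match}
Suppose that $v$ uses $C$, and that $K\subseteq J\setminus C$ contains no used
pair. Then the jobs of $K$ can be placed on distinct machines other than $v$.
\end{lemma}

\begin{proof}
Let $W\subseteq K$. No used configuration contains two jobs of $W$, so the
configurations that meet $W$ have total weight exactly $|W|$. They belong to
machines of $M(W)$, and $C$ is not among them. Each machine has total weight 1,
so
\[
|M(W)\cup\{v\}|\;\ge\;|W|+y_{v,C}\;>\;|W| .
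\]
Thus $|M(W)\setminus\{v\}|\ge|W|$, and Hall's theorem applies.
\end{proof}

\begin{lemma}[four unit jobs]\label{lem:four}
A witness has at least four unit jobs. If it has exactly four, and at most two
heavy jobs, then it is $\Istar$.
\end{lemma}

\begin{proof}
Every used configuration $C$ is disjoint from some used pair, since otherwise
Lemma~\ref{lem:match} with $K=J\setminus C$ gives a schedule of makespan 2.
Applying this twice, we find disjoint pairs $\{a,b\}$ and $\{c,d\}$, used by
machines $v$ and $w$ respectively. This proves the first claim.

Now assume that there are no other unit jobs and at most two heavy jobs. Apply
Lemma~\ref{lem:match} with $C=\{a,b\}$ and with $K$ consisting of $c$ and the
heavy jobs. We obtain a schedule $\sigma$ of all jobs except $d$, in which $v$
holds $a$ and $b$ and every other job has a machine to itself. Let $m_c$ be the
machine holding $c$. Since $d$ cannot be added within makespan 2,
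\begin{equation}\label{eq:blocked}
\text{every machine other than $v$ that allows $d$ holds a heavy job in $\sigma$.}
\end{equation}
In particular $m_c$ does not allow $d$, so it differs from $w$ as well as from
$v$. The setting is symmetric under exchanging the two jobs of a pair, and under
exchanging the two pairs together with $v$ and $w$. The same construction
therefore gives machines $m_a,m_b,m_d$ outside $\{v,w\}$, each allowing the job
it is named after but not that job's partner. Hence $m_a\ne m_b$ and
$m_c\ne m_d$.

(a) \emph{The machines $v$ and $w$ are distinct.} Otherwise $v$ allows all four
unit jobs, so in $\sigma$ it may hold any two of $a,b,d$. Then
\eqref{eq:blocked} is also true with $a$ or $b$ in place of $d$. Thus $m_c$
allows no unit job but $c$, and by symmetry each $m_j$ allows no unit job but
$j$. So $m_a,m_b,m_d$ are three distinct machines, each holding a heavy job in
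$\sigma$. There are not that many heavy jobs.

(b) \emph{One heavy job is confined to $\{v,w\}$.} By (a) and
\eqref{eq:blocked}, both $w$ and $m_d$ hold heavy jobs in $\sigma$. Hence there
are two heavy jobs, and by symmetry they can occupy each of
\begin{equation}\label{eq:places}
\{w,m_d\},\qquad\{w,m_c\},\qquad\{v,m_b\},\qquad\{v,m_a\}.
\end{equation}
They cannot occupy two machines outside $\{v,w\}$, because $v$ and $w$ could
then take all the unit jobs. Let $g$ be a heavy job allowed on $m_c$, and let
$h$ be the other. Then $h$ is confined to $\{v,w,m_c\}$. So the heavy job
allowed on $m_d$ is $g$, and $h$ is also confined to $\{v,w,m_d\}$. Therefore
$h$ is confined to $\{v,w\}$.

(c) \emph{The jobs form the pattern of $\Istar$.} By (b) and \eqref{eq:places},
$h$ is allowed on $v$ and $w$, and $g$ is allowed on all of $m_a,m_b,m_c,m_d$.
Put $a$ and $b$ on $v$, $h$ on $w$, $c$ on $m_c$, and $d$ on $m_d$. Since $g$
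cannot be added within makespan 2, it is confined to these four machines. Hence
$\{m_a,m_b\}=\{m_c,m_d\}$, and after renaming $a$ and $b$ we have $m_a=m_c$ and
$m_b=m_d$. Set $(v_1,v_2,v_3,v_4)=(v,m_c,w,m_d)$. Every job is then allowed at
least on the two machines it has in Figure~\ref{fig:istar}.

(d) \emph{No job is allowed on a third machine $z$.} By the symmetry of $\Istar$
it suffices to consider the jobs $v_1v_2$ and $v_1v_3$. If $v_1v_2$ can go on
$z$, put the heavy jobs on $v_1$ and $v_2$, the job $v_2v_3$ on $v_3$, the job
$v_4v_1$ on $v_4$, and $v_3v_4$ on an end other than $z$. If $v_1v_3$ can go on
$z$, put two unit jobs on each of $v_1$ and $v_3$, and $v_2v_4$ on an end other
than $z$. Either schedule has makespan 2.
\end{proof}

With at most six jobs, only the case of five unit jobs and one heavy job
remains. The next lemma also admits a sixth unit job, for use in
Section~\ref{sec:machines}. An \emph{arm} on an ordered pair $(v,t)$ of distinct
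machines is a set of three unit jobs confined to $\{v,t\}$, none pinned to $v$
and at most one pinned to $t$.

\begin{lemma}[one heavy job]\label{lem:one}
Suppose that a witness has exactly one heavy job $h$ and at most six unit jobs,
no five of which are confined to a set of at most three machines. Then it has
arms on $(v,t)$ and $(v',t')$, where $v,t,v',t'$ are distinct and
$v,v'\in M(h)$. In particular it has six unit jobs.
\end{lemma}

\begin{proof}
Let $v$ be any machine that uses $\{h\}$. Every unit job has share less than 1
on $v$, so none is pinned to $v$. The unit jobs cannot be scheduled with
makespan at most 2 on the other machines. Hall's theorem, with two slots per
machine, thus gives a set $W$ of unit jobs with $|W|>2k$, where
$k=|M(W)\setminus\{v\}|$. We have $k\ge1$ because no unit job is pinned to $v$,
and the hypothesis excludes $k\ge2$. So three unit jobs are confined to some
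$\{v,t\}$. They form an arm: two jobs pinned to $t$ would fill $t$ and leave the
third with share 1 on $v$.

The arm and $h$ have total size 5, so by the weight bound some
$v'\notin\{v,t\}$ also uses $\{h\}$. By the first paragraph there is an arm on
some $(v',t')$. If $t'\in\{v,t\}$, both arms are confined to a set of three
machines. They then comprise at most four jobs, so they have two jobs in common.
These are pinned to $t'$, the only common machine, contrary to the definition of
an arm.
\end{proof}

\begin{theorem}[minimality and uniqueness, all machine counts]\label{thm:main}
Among instances with sizes in $\{1,2\}$, with arbitrary allowed sets and any
number of machines, no witness has five jobs or fewer. Up to relabeling and
machines on which no job is allowed, $\Istar$ is the only witness with six jobs.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:istar}, $\Istar$ is a witness. Consider any witness with at
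most six jobs. It has a heavy job (Lemma~\ref{lem:round}) and at least four unit
jobs, and if it has exactly four it is $\Istar$ (Lemma~\ref{lem:four}).
Otherwise it has five unit jobs and one heavy job. By Lemma~\ref{lem:one}, the
five are confined to a set $S$ of at most three machines. The total size is 7,
so by the weight bound the heavy job is allowed outside $S$. Put it there, and
schedule the unit jobs by Lemma~\ref{lem:round}. The makespan is 2, a
contradiction.
\end{proof}

\section{Witnesses by machine count}\label{sec:machines}

By Lemma~\ref{lem:round} and the weight bound, a witness on $m$ machines has
total size at most $2m$. For $m\le4$ this brings it within reach of the previous
section.

\begin{corollary}[four machines are necessary]\label{cor:three}
With sizes in $\{1,2\}$ and arbitrary allowed sets, no witness has three
machines or fewer.
\end{corollary}

\begin{proof}
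Such a witness would have at most six jobs. It would therefore be $\Istar$,
which needs four machines.
\end{proof}

\begin{theorem}[the four-machine witnesses]\label{thm:four}
With sizes in $\{1,2\}$ and arbitrary allowed sets, the witnesses on four
machines are $\Istar$ and the following seven-job instances. The machines are
$v,t,v',t'$, and the jobs are an arm on $(v,t)$, an arm on $(v',t')$, and one
heavy job whose allowed set contains $v$ and $v'$.
\end{theorem}

\begin{proof}
A witness on four machines other than $\Istar$ has at least seven jobs, a heavy
job, and total size at most 8. So it has one heavy job $h$ and six unit jobs.
Its total size is exactly 8, so every used configuration has size 2.

Suppose that five unit jobs are confined to three machines. The fourth machine
allows at most one unit job and hence uses only $\{h\}$. The unit jobs are then
covered fractionally by the other three machines, and Lemma~\ref{lem:round}
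schedules them there with makespan 2. This leaves the fourth machine for $h$, a
contradiction. Lemma~\ref{lem:one} therefore applies and gives the stated form.

Conversely, in an instance of this form, whichever of $\{v,t\}$ and $\{v',t'\}$
receives the heavy job $h$ carries total size 5, so $\OPT\ge3$. Write the arm on
$(v,t)$ as $\{a,b,c\}$, with $a$ and $b$ allowed on both machines. Give weight
$1/2$ to each of $\{h\}$ and $\{a,b\}$ on $v$, and to each of $\{a,c\}$ and
$\{b,c\}$ on $t$. Doing the same for the other arm yields a solution at
threshold 2.
\end{proof}

In graph balancing $M(h)=\{v,v'\}$, and the instance is determined by its number
of pinned jobs: none, one, or two. Together with $\Istar$ these are the four
four-machine witnesses computed in \cite[Section~5]{Shavit26}. The one with two
pinned jobs is the instance of \cite{JLM16}. Taking no pinned job and allowing
$h$ everywhere gives the instance of \cite{WS16}.

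\section{Discussion}

An enumeration has to bound the number of machines before it can start, and it
grows with the number of possible allowed sets. The proof above needs neither
quantity, because it counts unit jobs. Two disjoint used pairs occur in every
witness, and four unit jobs with at most two heavy ones can accommodate them in
only one way. This is why the extension beyond graph balancing costs only
step~(d) of Lemma~\ref{lem:four}.

\paragraph{Class limits.}
The restriction to sizes 1 and 2 is used both to reach threshold 2 and to
describe the configurations there, and we claim nothing for other sizes. Nor do
we reprove the remaining results of \cite{Shavit26}, among them the full counts
at seven, eight, and nine jobs, the counts on five and six machines, and the
coNP-completeness of recognizing witnesses. The first part of
Lemma~\ref{lem:four} does restrict a seven-job witness to one, two, or three
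heavy jobs. A classification by hand at that size could start from these three
cases.

\end{document}
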